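\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,latexsym}

\newtheorem{thm}{\hspace*{-1.1mm}}[section]
\newcommand{\bt}{\begin{thm} {\bf Theorem }}
\newcommand{\bprop}{\begin{thm} {\bf Proposition }}
\newcommand{\bcor}{\begin{thm} {\bf Corollary }}
\newcommand{\blem}{\begin{thm} {\bf Lemma }}
\newcommand{\bd}{\begin{thm} {\bf Definition }}
\newcommand{\bex}{\begin{thm} {\bf Example }\rm}
\newcommand{\brem}{\begin{thm} {\bf Remark }\rm}
\newcommand{\et}{\end{thm}}
\newcommand{\pr}{\noindent{\bf Proof. }}
\newcommand{\ep}{\nolinebreak{\hspace*{\fill}$\Box$ \vspace*{0.25cm}}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathbb I}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\Gamma}
\newcommand{\CD}{{}_0^C{\rm D}_t^{\alpha}}
\newcommand{\Iot}{{}_0{\rm I}_t^{\alpha}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
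\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Control of fractional linear systems by a scalar gain: the critical angle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the Caputo system $\CD y=g(t)Ay+Bu$, $0<\al<1$, with the scalar gain $g$ treated as a control. When $B=0$ and the derivative is classical, the gain only moves the state along one orbit. In the fractional case with $B=0$, we prove that positive gains steer $y_0$ to every point of $\R^d$ in a prescribed time if and only if $(A,y_0)$ satisfies the Kalman rank condition and the spectrum of $A$ lies in $0<|\arg\lambda|<\min\{\Theta(\al),\pi/2\}$. The critical angle $\Theta(\al)$ is a minimax of the argument of $\G(w+\al)/\G(w)$, and it is strictly larger than the stability angle $\al\pi/2$. The criterion is extended to arbitrary $B$. For $B=0$ and gains of arbitrary sign, we find all $A$ for which the state-transition matrix can be singular, and all states that can be steered to zero.

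\vskip5pt
\noindent{\bf MSC (2020):} Primary: 34A08, 93B05; Secondary: 26A33, 33E12
\end{abstract}

%%%%%
\section{Introduction}
%%%%%

Fractional derivatives are used to model processes whose evolution depends on their past. Such a process can react to the way in which a rate is distributed over time, even when its classical counterpart registers only the accumulated total. A parameter that is of little use for steering a classical model may therefore become an effective control in the presence of memory.

Our starting point is the work of Joli\'c, Konjik and Mitrovi\'c \cite{JKM} on the population model $\CD y=-f(y)Ay+Bu$, in which the positive scalar $f$ measures how strongly the species disperse. Freezing the argument of $f$ leads them to the system
\begin{equation}\label{sys}
\CD y(t)=g(t)Ay(t)+Bu(t),\quad t\in[0,T],\qquad y(0)=y_0,
\end{equation}
where $\al\in(0,1)$, $A\in\R^{d\times d}$, $B\in\R^{d\times N}$, and $g$ is a continuous real function, which we call the gain. For symmetric $A$ and a given gain that is nonzero almost everywhere, they show that controllability by $u$ is equivalent to the Kalman rank condition \cite[Th.~3.4]{JKM}. Their proof uses the invertibility of the state-transition matrix.

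We ask what can be achieved by choosing the gain, and we allow any real matrix $A$. Take $B=0$. If $\al=1$, then $y(T)=\exp(A\int_0^Tg)\,y_0$. The reachable states lie on one curve, and the state-transition matrix is always invertible. For $\al<1$ the answer depends on the angle
\begin{equation}\label{Theta}
\Theta=\Theta(\al)=\inf_{-1<\sigma<-\al}\ \sup_{\tau>0}\ \arg\frac{\G(\sigma+i\tau+\al)}{\G(\sigma+i\tau)},
\end{equation}
which satisfies $\frac{\al\pi}2<\Theta<\frac{\al\pi}2+\arcsin\al$. Arguments are taken in $(-\pi,\pi]$, and any condition on $\arg\lambda$ includes $\lambda\ne0$. Put
$$
S=\{\lambda\in\C:\ 0<|\arg\lambda|<\Theta\}.
$$
For $B=0$ and any $T>0$ we prove the following.
\begin{itemize}
\item Positive gains steer $y_0$ to every point of $\R^d$ if and only if $y_0,Ay_0,\dots,A^{d-1}y_0$ span $\R^d$ and all eigenvalues of $A$ belong to $S$ and have positive real part.
\item Some real gain makes the state-transition matrix singular if and only if $A$ has an eigenvalue in $S\cup(-S)$. Some real gain makes it zero if and only if all eigenvalues lie in that set.
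\end{itemize}
The first statement is extended to arbitrary $B$ in Theorem \ref{main}. The symmetric matrices of \cite{JKM} fail the spectral condition, but the gain is effective for them too. If $A$ is symmetric positive definite, the state-transition matrix of $\CD y=-g(t)Ay$ can be made equal to $\exp(-sA^\beta)$, for any $s>0$ and $\beta\in(0,1)$, by a positive gain.

The closest earlier results concern constant gains, for which the state-transition matrix is a Mittag-Leffler function of $A$. Cong and Tuan \cite{CT} proved that different solutions of scalar or triangular Lipschitz systems cannot meet. They also used a complex zero of $E_\al$ to construct a planar system whose solutions all vanish at the same instant. Intersections for constant matrices were analyzed further in \cite{DDV}. The zeros of $E_\al$ have been studied extensively, see \cite{PS}. In particular, there are none with $|\arg z|\ge\al\pi$ \cite{Sed}. Constant gains produce a singular matrix only if an eigenvalue lies on one of countably many rays. Variable gains fill out a whole sector, which we determine exactly. Its opening differs from the angle $\al\pi/2$ of Matignon's stability criterion \cite{Mat}. We are not aware of an earlier criterion for controllability by the gain, or of an earlier occurrence of \eqref{Theta}.

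Three ideas are borrowed from other fields. Zeros are obtained from the non-analyticity of a limiting growth rate, as in the Yang--Lee theory, by the normal family argument used by Sokal \cite{Sok}. Trains of short pulses create new generators in the same way as small holes create the ``strange term'' of Cioranescu and Murat \cite{CM}. Enlarging a semigroup of reachable matrices by such limits follows the strategy of Jurdjevic and Kupka \cite{JK}.

Section 2 collects the tools and the properties of $\Theta$. In Section 3 we locate the zeros of the scalar state-transition function. Section 4 describes matrices that can be produced by a gain, and Section 5 contains the main theorems. One computation is postponed to the Appendix.

%%%%%
\section{Preliminaries}
%%%%%

We write $\Iot v(t)=\frac1{\G(\al)}\int_0^t(t-s)^{\al-1}v(s)\,ds$, and ${}_t{\rm I}_T^\al$ for the corresponding right integral. A solution of \eqref{sys} is a continuous function satisfying $y=y_0+\Iot(gAy+Bu)$. This makes sense for bounded measurable $g$ and $u$. Replacing $g(t)$ and $u(t)$ by $T^\al g(Tt)$ and $T^\al u(Tt)$, we assume in all proofs that $T=1$. The commutative algebra of real polynomials in $A$ is denoted by $\R[A]$. If $M=P(A)$ and $\lambda$ is an eigenvalue of $A$, we set $M(\lambda)=P(\lambda)$.

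\subsection{Mittag-Leffler functions}

Let $E_{\al,\beta}(z)=\sum_{n\ge0}z^n/\G(\al n+\beta)$ and $E_\al=E_{\al,1}$. The functions $E_\al$ and $E_{\al,\al}$ are positive on $\R$, see \cite{GKMR,CT}. We shall need
\begin{equation}\label{c}
c(z)=z\int_0^1E_\al(z\xi^\al)\,d\xi=zE_{\al,2}(z)=z+O(z^2).
\end{equation}
Fix $\vartheta\in(\al\pi/2,\al\pi)$. By \cite[Th.~1.3 \& 1.4]{Pod}, as $|z|\to\infty$,
\begin{equation}\label{casym}
c(z)=\frac1\al z^{1-1/\al}\exp(z^{1/\al})-\frac1{\G(2-\al)}+O(|z|^{-1}),\qquad|\arg z|\le\vartheta,
\end{equation}
and the same formula holds without its first term for $|\arg z|\ge\vartheta$.

\subsection{Fractional linear systems}

Let $g$ be real, bounded and measurable. The equation $x=1+\lambda\,\Iot(gx)$ is solved by its Neumann (Peano--Baker) series, which is majorized by the series of $E_\al(|\lambda|\|g\|_\infty t^\al)$. Its terminal value
$$
\psi_g(\lambda)=x(1)
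$$
is thus an entire function with real Taylor coefficients, and $\psi_g(0)=1$. The state-transition matrix of \eqref{sys} at the final time is $\psi_g(A)\in\R[A]$. Part (i) of the next lemma is known for continuous $g$, see \cite{CT}, and we use the same device.

\blem\label{basic}
\begin{itemize}
\item[(i)] $\psi_g(\lambda)>0$ for all $\lambda\in\R$.
\item[(ii)] If $g\ge0$ and $\re\lambda\le0$, then $|\psi_g(\lambda)|\le1$.
\item[(iii)] On bounded subsets of $L^\infty$, the map $g\mapsto\psi_g(A)$ is uniformly continuous for the $L^1$ distance.
\end{itemize}
\et

\pr
For $L>0$, variation of constants gives
$$
x(t)=E_\al(-Lt^\al)+\int_0^t(t-s)^{\al-1}E_{\al,\al}(-L(t-s)^\al)\,(L+\lambda g(s))\,x(s)\,ds.
$$
If $\lambda$ is real and $L>\|\lambda g\|_\infty$, the Neumann series of this equation has a positive first term and nonnegative further terms. This proves (i).

In case (ii) we have $|L+\lambda g|\le L+\eps$ with $\eps=\|\lambda g\|_\infty^2/(2L)$. Termwise comparison with the series in which $\lambda g$ is replaced by $\eps$ gives $|x(1)|\le E_\al(\eps)$, and we let $L\to\infty$.

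Part (iii) follows from the fractional Gronwall inequality and the bound $\|\Iot v\|_\infty\le C\|v\|_{L^q}$ for $q>1/\al$.
\ep

\subsection{Logarithmic time}

Substitute $t=1-e^{-x}$, and put
$$
p(x)=e^{-\al x}g(1-e^{-x}),\qquad k(x)=\frac{(1-e^{-x})^{\al-1}}{\G(\al)}=\sum_{n\ge0}k_ne^{-nx},\qquad x>0.
$$
All $k_n$ are positive, and $k_0=1/\G(\al)$. For a scalar or a matrix $M$, the homogeneous equation and its terminal value $F_p(M):=\psi_g(M)$ become
\begin{align}
\phi_p(x,M)&=\I+\int_0^xk(x-x')\,p(x')M\phi_p(x',M)\,dx',\label{phi}\\
F_p(M)&=\I+k_0\int_0^\infty p(x)M\phi_p(x,M)\,dx.\label{F}
\end{align}
A real step function $p$ with compact support in $[0,\infty)$ will be called a \emph{profile}. Every profile comes from a bounded gain.

Let $\hat v(w)=\int e^{-wx}v(x)\,dx$ and
$$
m(w)=\frac{\G(w+\al)}{\G(w)}.
$$
The Beta integral gives $\hat k=1/m$ for $\re w>0$. The function $r=k-k_0$ is positive, locally integrable, and $O(e^{-x})$ at infinity. Hence
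\begin{equation}\label{rhat}
\hat r(w)+\frac{k_0}w=\frac1{m(w)},\qquad\re w>-1.
\end{equation}

\subsection{The critical angle}

By Gauss's product formula, the argument of $m(w)$ for $\im w>0$ is
\begin{equation}\label{h}
h(w)=\sum_{n\ge0}\big(\arg(w+n)-\arg(w+n+\al)\big).
\end{equation}
This is the total angle under which the intervals $[-n-\al,-n]$ are seen from $w$. In particular $0<h<\pi$, and $h(s+i\tau)\to\pi/2$ as $\tau\to0$ for $s\in\{-1,-\al\}$. By Stirling's formula, $h(\sigma+i\tau)\to\al\pi/2$ as $\tau\to\infty$, uniformly for bounded $\sigma$. The following lemma is proved in the Appendix.

\blem\label{unimodal}
For each $\sigma\in(-1,-\al)$ there is $\tau(\sigma)>0$ such that $\tau\mapsto h(\sigma+i\tau)$ is strictly increasing on $(0,\tau(\sigma)]$ and strictly decreasing on $[\tau(\sigma),\infty)$.
\et

\blem\label{angle}
\begin{itemize}
\item[(i)] We have $\frac{\al\pi}2<\Theta<\frac{\al\pi}2+\arcsin\al$. Moreover, $\Theta<\pi/2$ for $\al\le0.59$, and $\Theta>\pi/2$ for $\al\ge3/4$.
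\item[(ii)] There is $\sigma_*\in(-1,0)$ such that $|\arg m(\sigma_*+i\tau)|<\Theta$ for almost every $\tau\in\R$.
\item[(iii)] If $0<\theta\le\pi/2$ and $\theta<\Theta$, then the set $\{w:\im w>0,\ h(w)>\theta\}$ has a connected component $G$ whose closure contains both $-1$ and $-\al$.
\end{itemize}
\et

\pr
We prove (i) and (ii) together. Let $H(\sigma)=\sup_{\tau>0}h(\sigma+i\tau)$ and $\sigma_0=-(1+\al)/2$. The sum of the first two terms of \eqref{h} is symmetric about the line $\re w=\sigma_0$. The other terms decrease as $\re w$ increases in $(-1,-\al)$. So the infimum in \eqref{Theta} may be taken over $[\sigma_0,-\al)$. Since $H$ is lower semicontinuous, there is $\sigma_*\in[\sigma_0,-\al]$ with $H(\sigma_*)\le\Theta$.

If $\sigma_*=-\al$, then $H(\sigma_*)\ge\pi/2$. Otherwise $H(\sigma_*)>\al\pi/2$ by Lemma \ref{unimodal}. In both cases $\Theta>\al\pi/2$. The real analytic function $\tau\mapsto h(\sigma_*+i\tau)$ is at most $\Theta$ and tends to $\al\pi/2$, so it equals $\Theta$ only at isolated points. As $m(\bar w)=\overline{m(w)}$, this gives (ii).

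From $m(w)=\frac w{w+\al}\,m(w+1)$ and the reflection formula we obtain
$$
h(\sigma_0+i\tau)=\Big(\arctan\frac{2\tau}{1-\al}-\arctan\frac{2\tau}{1+\al}\Big)+\arctan\Big(\tan\frac{\al\pi}2\,\tanh\pi\tau\Big).
$$
The first bracket has maximum $\arcsin\al$, and the last term is less than $\al\pi/2$. Taking $\tau=\tau(\sigma_0)$ gives the upper bound for $\Theta$. That bound is below $\pi/2$ when $\al\le0.59$.

If $\al\ge3/4$ and $-1<\sigma<-\al$, we subtract the angle of $[-1,-\al]$ from the angle of $[-1-\al,0]$ and find
$$
h(\sigma+i/3)\ge2\arctan\tfrac94-2\arctan\tfrac38=2\arctan\tfrac{60}{59}>\tfrac\pi2 .
$$

(iii) Let $G_0$ be the part of $\{h>\theta\}$ lying in the strip $-1<\re w<-\al$. It is open, and by Lemma \ref{unimodal} it meets each vertical line of the strip in a nonempty interval. Hence it is connected. Let $G$ be the component containing it.

Fix $s\in\{-1,-\al\}$, let $\sigma_n\to s$ within $(-1,-\al)$, and put $w_n=\sigma_n+i\tau(\sigma_n)$. Since $h(w_n)\ge\Theta>\al\pi/2$, the sequence $w_n$ is bounded, and we may assume $w_n\to s+i\tau_0$. If $\tau_0=0$, then $s\in\overline G$. Suppose $\tau_0>0$, so that $h(s+i\tau_0)>\theta$. Passing to the limit in Lemma \ref{unimodal}, we get
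$$
h(s+i\tau)\ge\min\{h(s+i\tau'),\,h(s+i\tau_0)\},\qquad0<\tau'<\tau<\tau_0 .
$$
Letting $\tau'\to0$ gives $h(s+i\tau)\ge\theta$ on $(0,\tau_0]$. By analyticity, the inequality is strict except at isolated points. Each point where it is strict is the center of a disc that lies in $\{h>\theta\}$ and meets $G_0$. Such points belong to $G$, so again $s\in\overline G$.
\ep

%%%%%
\section{The scalar problem}
%%%%%

\subsection{A zero-free region}

\bprop\label{free}
Let $g$ be real, bounded and measurable, and let $\psi_g(\lambda)=0$. Then $\lambda\in S\cup(-S)$. If in addition $g\ge0$ and $\Theta\le\pi/2$, then $\lambda\in S$.
\et

\pr
By Lemma \ref{basic}(i), $\lambda$ is not real. If $\Theta>\pi/2$, then $S\cup(-S)=\C\setminus\R$ and we are done. Assume $\Theta\le\pi/2$.

Write $\phi=\phi_p(\cdot,\lambda)$ and $\eta=\lambda p\phi$, with $\eta(x)=0$ for $x<0$. By \eqref{F}, $k_0\int\eta=-1$. In particular $\eta\not\equiv0$. Substituting this relation for the constant term of \eqref{phi}, we obtain for $x\ge0$
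$$
\phi(x)=\int_\R\kappa(x-x')\eta(x')\,dx',\qquad
\kappa(x)=\begin{cases}r(x),&x>0,\\-k_0,&x<0.\end{cases}
$$
We have $e^{ax}\kappa\in L^1(\R)$ for $0<a<1$. By \eqref{rhat}, $\hat\kappa=1/m$ in the strip $-1<\re w<0$.

Since $\phi$ is bounded and $p=O(e^{-\al x})$, the function $e^{\al x}\eta$ is bounded. Whenever $e^{ax}\eta$ is bounded for some $a\in(0,1)$, so is $e^{ax}\phi$ by the convolution formula, and hence so is $e^{(a+\al)x}\eta$. After finitely many steps we find that $e^x\eta$ is bounded. Thus $e^{-\sigma_*x}\eta\in L^2(\R)$, and Plancherel's theorem gives
$$
\lambda\int_0^\infty e^{-2\sigma_*x}p\,|\phi|^2\,dx
=\frac1{2\pi}\int_\R\Big|\frac{\hat\eta(\sigma_*+i\tau)}{m(\sigma_*+i\tau)}\Big|^2m(\sigma_*+i\tau)\,d\tau .
$$
By Lemma \ref{angle}(ii), the right side lies in the open convex sector $\{|\arg z|<\Theta\}$. The integral on the left is therefore a nonzero real number, and it is positive if $g\ge0$. Both assertions follow.
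\ep

\subsection{Existence of zeros}

\bprop\label{zeros}
Let $0<\theta\le\pi/2$ and $\theta<\Theta$. There is a profile $p\ge0$ such that $F_p$ has a simple zero $\mu$ with $\theta<\arg\mu<\pi$.
\et

\pr
Let $U=\{\mu:|\arg\mu|>\theta\}$. Write $F(\ell,\mu)=F_p(\mu)$ for $p={\bf 1}_{[0,\ell]}$. Then
$$
F(\ell,\mu)=1+k_0\mu\int_0^\ell\phi(x)\,dx,\qquad\text{where }\ \phi=1+\mu\,k*\phi\ \text{ on }[0,\infty).
$$
If $\gamma>0$ and $m(\gamma)\ge2|\mu|$, then $|\phi(x)|\le2e^{\gamma x}$. So $\ell^{-1}\log|F(\ell,\mu)|$ is bounded above for $\ell\ge1$, locally uniformly in $\mu$.

\emph{Step 1: the growth rate for small $\mu\ne0$.} By \eqref{rhat}, the Laplace transform of $F(\cdot,\mu)$ is
$$
\frac1{w-q(w)},\qquad q(w)=\frac{k_0\mu}{1-\mu\hat r(w)} .
$$
In the half-plane $\re w\ge-\frac12$ the function $\hat r$ is bounded, so $q=O(\mu)$ there, and $|q|\le\frac14$ for small $\mu$. By Rouch\'e's theorem, $w-q(w)$ has exactly one zero $w_0(\mu)$ in this half-plane. The zero is simple, and $0<|w_0|\le\frac14$. By \eqref{rhat} it satisfies $m(w_0)=\mu$. Hence $w_0$ is the local inverse of $m$ at the simple zero $w=0$.

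The transform equals $(w+1)^{-1}+O(|w|^{-2})$ at infinity. Moving the inversion contour to $\re w=-\frac12$, we get
\begin{equation}\label{rate}
F(\ell,\mu)=C(\mu)e^{w_0(\mu)\ell}+O(e^{-\ell/2}),\qquad C(\mu)\ne0 .
\end{equation}

\emph{Step 2: some $F(\ell,\cdot)$ has a zero in $U$.} Suppose not. As $U$ is simply connected, the functions $W_\ell=\ell^{-1}\log F(\ell,\cdot)$ are holomorphic in $U$. We take the branch that is real on the negative axis. Their real parts are locally bounded above, and by \eqref{rate} we have $W_\ell(\mu)\to w_0(\mu)$ for small $\mu<0$ as $\ell\to\infty$. By the theorems of Montel and Vitali, $W_\ell$ converges in $U$ to a holomorphic function $W$. The identity theorem shows that $W=w_0$ in the part of $U$ near $0$, and that $m(W(\mu))=\mu$ in all of $U$.

The set $W(U)$ is open and connected. It is also relatively closed in $m^{-1}(U)$, because it is described there by the equation $W(m(w))=w$. So it is a component of $m^{-1}(U)$. It contains $(-\al,0)$, since $m<0$ on this interval and $w_0(\mu)\in(-\al,0)$ for small $\mu<0$.

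The pole of $m$ at $-\al$ is simple, so $-\al$ has a neighborhood whose intersection with $m^{-1}(U)$ is connected. This intersection meets both $(-\al,0)$ and the connected set $G\subset m^{-1}(U)$ of Lemma \ref{angle}(iii). Therefore $G\subset W(U)$. Choose $w_n\in G$ with $w_n\to-1$. Then $m(w_n)\to0$, and so $w_n=W(m(w_n))\to0$. This is a contradiction.

\emph{Step 3: a simple zero.} Let $p={\bf 1}_{[0,\ell]}$ and $\mu_0\in U$ satisfy $F_p(\mu_0)=0$, and now write $\phi=\phi_p(\cdot,\mu_0)$. For $x>\ell$,
$$
\phi(x)=\mu_0\sum_{n\ge1}k_ne^{-nx}\int_0^\ell e^{nx'}\phi(x')\,dx' .
$$
If this vanished identically, the Weierstrass theorem would give $\phi=0$ on $[0,\ell]$, whereas $\phi(0)=1$. Hence $\int_J\phi\ne0$ for some compact interval $J\subset(\ell,\infty)$.

The function $D(s,\mu)=F_{p+s{\bf 1}_J}(\mu)$ extends to an entire function of $(s,\mu)$, and $\partial_sD(0,\mu_0)=k_0\mu_0\int_J\phi\ne0$. Near $(0,\mu_0)$ its zero set is therefore a holomorphic graph $s=s(\mu)$. The function $s(\mu)$ is not constant, since the zeros of $F_p$ are isolated. By the open mapping theorem, there are points $\mu\in U$ arbitrarily close to $\mu_0$ with $s(\mu)>0$ and $s'(\mu)\ne0$. At such a point $\partial_\mu D=-s'\,\partial_sD\ne0$. Finally, $\mu$ is not real by Lemma \ref{basic}(i), and we may replace it by $\bar\mu$.
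\ep

%%%%%
\section{Attainable matrices}
%%%%%

The constructions below are approximate. We carry them out continuously in a parameter, so that Brouwer's degree turns them into exact statements.

\bd
Let $Q$ be a compact subset of a Euclidean space. A family of profiles $(p_s)_{s\in Q}$ is admissible if their supremum norms and supports are bounded uniformly in $s$, and $s\mapsto p_s$ is continuous in $L^1$. A map $X:Q\to\R[A]$ is attainable if it is a uniform limit of maps $s\mapsto F_{p_s}(A)$ given by admissible families. It is positively attainable if the profiles can be chosen nonnegative.
\et

Attainable maps are continuous by Lemma \ref{basic}(iii). Both classes are closed under uniform limits and under continuous changes of the parameter.

\subsection{Concatenation of gains}

\blem\label{att}
\begin{itemize}
\item[(i)] The product of two (positively) attainable maps on $Q$ is (positively) attainable.
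\item[(ii)] For $L>0$, the constant map $e^{LA}$ is positively attainable.
\item[(iii)] Let $\Omega$ be an open ball of dimension $\dim\R[A]$, let $X:\overline\Omega\to\R[A]$ be attainable, and let $Y\notin X(\partial\Omega)$ satisfy $\deg(X,\Omega,Y)\ne0$. Then $Y=\psi_g(A)$ for some $g\in C^\infty([0,1];\R)$. If $X$ is positively attainable, one can take $g>0$.
\end{itemize}
\et

\pr
(i) Given two admissible families $p^1$ and $p^2$, put $p=p^1+p^2(\cdot-L)$, with $L$ beyond the supports of $p^1$. We omit the argument $A$. The function $\phi_p(L+x)$ solves \eqref{phi} for the profile $p^2$, with the constant term $\I$ replaced by
$$
\phi_{p^1}(L+x)=F_{p^1}+O(e^{-L}).
$$
As $L\to\infty$, it converges to $\phi_{p^2}(x)F_{p^1}$, uniformly in the parameter and for bounded $x$. By \eqref{F},
$$
F_p=F_{p^1}+k_0\int_0^\infty p^2(x)A\phi_p(L+x)\,dx\ \longrightarrow\ F_{p^2}F_{p^1}.
$$

(ii) For $p_0=\G(\al){\bf 1}_{[0,1]}$ we have $F_{p_0}(z)=1+z+O(z^2)$. Therefore
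\begin{equation}\label{exp}
F_{p_0/n}(M)^n=F_{p_0}(M/n)^n\to e^M
\end{equation}
locally uniformly in $M$. In particular $F_{Lp_0/n}(A)^n\to e^{LA}$, and (i) applies.

(iii) Approximate $X$ by means of an admissible family. The corresponding gains $g_s$ form a set that is bounded in $L^\infty$ and compact in $L^1$. Extend them by zero, mollify, and add a small positive constant. By Lemma \ref{basic}(iii), the resulting smooth gains $\tilde g_s$ give a continuous map $s\mapsto\psi_{\tilde g_s}(A)$ that is as close to $X$ as we wish. This map has nonzero degree at $Y$, so it takes the value $Y$. If $g_s\ge0$, then $\tilde g_s>0$.
\ep

\subsection{Short pulses}

A pulse of width $\delta$ and height $a\delta^{-\al}$ changes the state substantially while it lasts, and it leaves a trace of size $\delta^{1-\al}$ in the memory. The trace is proportional to $c(aA)$, with $c$ from \eqref{c}, rather than to $A$. The next lemma accumulates many such traces.

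\blem\label{pulses}
Let $p\ge0$ be a profile and let $a_1,\dots,a_n>0$. The map
$$
\rho\mapsto F_p(M),\qquad M=\sum_{i=1}^n\rho_i\,c(a_iA),
$$
is positively attainable on every compact set $Q\subset(0,\infty)^n$.
\et

\pr
Extend $a_j$ and $\rho_j$ periodically in $j$, with period $n$. For small $\eps>0$ put $x_j=j\eps$, and consider only the indices with $p(x_j)>0$. Define
$$
\delta_j^{1-\al}=n\eps\rho_j\,p(x_j),\qquad p^\eps=\sum_ja_j\delta_j^{-\al}\,{\bf 1}_{[x_j,x_j+\delta_j]} .
$$
For fixed $\eps$ this is an admissible family over $Q$. All estimates below are uniform in $j$, in $\rho\in Q$ and in $\xi\in[0,1]$. We have $\delta_j=o(\eps)$, so the pulses are disjoint. The functions $\phi_j(\xi)=\phi_{p^\eps}(x_j+\delta_j\xi,A)$ satisfy
\begin{equation}\label{disc}
\begin{split}
\phi_j(\xi)=\I&+a_jA\int_0^\xi\delta_j^{1-\al}k(\delta_j(\xi-\xi'))\,\phi_j(\xi')\,d\xi'\\
&+n\eps\sum_{i<j}\rho_i\,p(x_i)\,a_iA\int_0^1k(x_j-x_i+\delta_j\xi-\delta_i\xi')\,\phi_i(\xi')\,d\xi' .
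\end{split}
\end{equation}
Let $\phi=\phi_p(\cdot,M)$. We claim that the functions
$$
\tilde\phi_j(\xi)=E_\al(a_jA\xi^\al)\,\phi(x_j)
$$
satisfy \eqref{disc} up to an error $o(1)$ as $\eps\to0$.

First, $\delta^{1-\al}k(\delta\xi)=(1+O(\delta))\,\xi^{\al-1}/\G(\al)$. So the integral term in the first line, evaluated on $\tilde\phi_j$, equals $\tilde\phi_j(\xi)-\phi(x_j)+o(1)$.

Second, $|xk'(x)|\le k(x)$, so the kernel in the second line is $(1+o(1))\,k(x_j-x_i)$. Since $k$ is decreasing,
\begin{equation}\label{ksum}
\eps\sum_{0<x_j-x_i\le b}k(x_j-x_i)\le\int_0^bk(x)\,dx,\qquad b>0 .
\end{equation}
By \eqref{c}, the second line evaluated on the $\tilde\phi_i$ is therefore
$$
n\eps\sum_{i<j}\rho_i\,c(a_iA)\,k(x_j-x_i)\,p(x_i)\phi(x_i)+o(1).
$$
For small $b$, the terms with $x_j-x_i\le b$ contribute $O(b^\al)$ by \eqref{ksum}. In the remaining range the functions $k(x_j-\cdot)\,p\,\phi$ are bounded and equicontinuous between the finitely many jumps of $p$. Grouping the terms in blocks of $n$ consecutive integers gives Riemann sums. Letting $\eps\to0$ and then $b\to0$, we see that the second line equals
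$$
\int_0^{x_j}k(x_j-x)\,p(x)M\phi(x)\,dx+o(1)=\phi(x_j)-\I+o(1).
$$
This proves the claim.

Now let $d_j=\max_\xi\|\phi_j(\xi)-\tilde\phi_j(\xi)\|$. The fractional Gronwall inequality in the variable $\xi$ gives
$$
d_j\le o(1)+C\eps\sum_{i<j}k(x_j-x_i)\,d_i,
$$
with $C$ independent of $\eps$. Choose $\gamma>0$ with $m(\gamma)\ge2C$. Since $\eps\sum_{l\ge1}k(l\eps)e^{-\gamma l\eps}\le1/m(\gamma)$, we obtain $\max_je^{-\gamma x_j}d_j=o(1)$. The $x_j$ are bounded, so $\max_jd_j\to0$. By \eqref{F},
$$
F_{p^\eps}(A)=\I+k_0n\eps\sum_j\rho_j\,c(a_jA)\,p(x_j)\phi(x_j)+o(1)\ \longrightarrow\ \I+k_0\int_0^\infty pM\phi\,dx=F_p(M).
$$
\ep

Let $K(A)$ be the convex cone of finite sums $\sum\rho_i\,c(a_iA)$ with $\rho_i,a_i>0$, and let $K^\circ(A)$ be its interior in $\R[A]$.

\bcor\label{cone}
Let $A$ be invertible.
\begin{itemize}
\item[(i)] The set $K^\circ(A)$ is nonempty. Each of its points has a compact neighborhood on which $M\mapsto F_p(M)$ is positively attainable for every profile $p\ge0$.
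\item[(ii)] If $\lambda$ is an eigenvalue of $A$ and $0<\arg\lambda<\arg\mu<\pi$, then $\mu=M(\lambda)$ for some $M\in K^\circ(A)$.
\end{itemize}
\et

\pr
(i) A linear functional that vanishes on all $c(aA)$, $a>0$, vanishes on the Taylor coefficients in $a$. These are nonzero multiples of $A,A^2,\dots$, which span $\R[A]$ because $A$ is invertible. So the matrices $c(aA)$ span $\R[A]$, and $K^\circ(A)\ne\emptyset$.

Let $M_0\in K^\circ(A)$. If we subtract from $M_0$ a small multiple of the sum of a finite spanning set of matrices $c(aA)$, we stay in $K(A)$. Hence $M_0=\sum\rho_i\,c(a_iA)$, where all $\rho_i$ are positive and the $c(a_iA)$ span $\R[A]$. Every nearby $M$ then has such a representation with $\rho$ depending affinely on $M$, and Lemma \ref{pulses} applies.

(ii) The map $M\mapsto M(\lambda)$ is a real linear surjection onto $\C$. So the image of $K^\circ(A)$ is an open convex cone, and its closure contains all $c(a\lambda)$. It suffices to show that this closure contains $\lambda$ and $-1$.

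We have $c(a\lambda)/a\to\lambda$ as $a\to0$. If $\arg\lambda\ge\al\pi/2$, then \eqref{casym} gives $c(a\lambda)\to-1/\G(2-\al)$ as $a\to\infty$. If $0<\arg\lambda<\al\pi/2$, the first term of \eqref{casym} dominates and winds around the origin infinitely often. In that case $c(a\lambda)/|c(a\lambda)|\to-1$ along a sequence.
\ep

%%%%%
\section{The main result}
%%%%%

We first combine the zeros of Section 3 with the pulses of Section 4. Repeated eigenvalues and Jordan blocks are allowed.

\blem\label{degree}
Suppose that all eigenvalues of $A$ lie in $S\cup(-S)$. Then there are an open ball $\Omega$ of dimension $\dim\R[A]$ and an attainable map $X:\overline\Omega\to\R[A]$ with $0\notin X(\partial\Omega)$ and $\deg(X,\Omega,0)\ne0$. If all eigenvalues lie in $S$ and have nonnegative real part, $X$ can be chosen positively attainable.
\et

\pr
From each conjugate pair of eigenvalues choose a representative $\lambda_j$, $j=1,\dots,l$, and a sign $s_j=\pm1$, in such a way that $\theta_j=\arg(s_j\lambda_j)$ satisfies $0<\theta_j\le\pi/2$ and $\theta_j<\Theta$. Under the additional hypothesis, take all $s_j=1$.

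Let $n_j$ be the multiplicity of $\lambda_j$ in the minimal polynomial of $A$, and let $n=\sum n_j$. By the Chinese remainder theorem, $P(A)\mapsto(P(\lambda_j+\zeta))_j$ is an isomorphism
$$
\R[A]\cong\prod_{j=1}^l\C[\zeta]/(\zeta^{n_j}).
$$
We use it to identify $\R[A]$ with $\C^n$. Let $e_j$ be the unit of the $j$th factor, and let $M^{(j)}$ be the $j$th component of $M$. The constant term of $M^{(j)}$ is $M(\lambda_j)$, and $F_p(M)^{(j)}=F_p(M^{(j)})$.

By Proposition \ref{zeros}, there are a profile $p_j\ge0$ and a simple zero $\mu_j$ of $F_{p_j}$ with $\theta_j<\arg\mu_j<\pi$. Corollary \ref{cone}(ii), applied to $s_jA$, gives $M_j\in K^\circ(s_jA)$ such that $M_j^{(j)}$ has constant term $\mu_j$. After a small change of the other coordinates of $M_j$, we may assume that
\begin{itemize}
\item $F_{p_j}(M_j(\lambda_i))\ne0$ for $i\ne j$;
\item the nilpotent element $R_j=M_j^{(j)}-\mu_j$ has a nonzero coefficient of $\zeta$ if $n_j\ge2$.
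\end{itemize}
Thus $1,R_j,\dots,R_j^{n_j-1}$ is a basis of the $j$th factor, and $R_j^{n_j}=0$. For $z=(z_{j\nu})$ in a small closed ball $\overline\Omega\subset\C^n$ about $0$, define
$$
X(z)=\prod_{j=1}^l\prod_{\nu=1}^{n_j}F_{p_j}(M_j+z_{j\nu}e_j).
$$
Since $F_p(-A)=F_{-p}(A)$, a map that is attainable for $-A$ is attainable for $A$. By Corollary \ref{cone}(i) and Lemma \ref{att}(i), $X$ is attainable. It is positively attainable if all $s_j=1$.

The map $X$ is holomorphic. By the first property of the $M_j$ and the simplicity of the zeros $\mu_j$, its $j$th component is, for small $z$, an invertible element times
$$
\prod_{\nu=1}^{n_j}(R_j+z_{j\nu}).
$$
In the basis above, the coordinates of this product are the elementary symmetric functions of $z_{j1},\dots,z_{jn_j}$. They all vanish only when these variables do. So $0$ is the only zero of $X$ in $\overline\Omega$. An isolated zero of a holomorphic map $\C^n\to\C^n$ has positive degree \cite[App.~B]{Mil}.
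\ep

The first theorem settles when the state-transition matrix can degenerate.

\bt\label{null}
Let $\al\in(0,1)$, $T>0$, $A\in\R^{d\times d}$ and $B=0$.
\begin{itemize}
\item[(i)] The state-transition matrix of \eqref{sys} at time $T$ is singular for some continuous real gain if and only if $A$ has an eigenvalue in $S\cup(-S)$. It is zero for some such gain if and only if all eigenvalues of $A$ lie in $S\cup(-S)$.
\item[(ii)] A state $y_0$ can be steered to $y(T)=0$ by a continuous real gain if and only if all eigenvalues of the restriction of $A$ to ${\rm span}\{y_0,Ay_0,\dots,A^{d-1}y_0\}$ lie in $S\cup(-S)$.
\item[(iii)] If $\Theta(\al)\le\pi/2$, then (i) and (ii) hold for positive continuous gains, with $S$ in place of $S\cup(-S)$.
\end{itemize}
\et

\pr
The eigenvalues of $\psi_g(A)$ are the values of $\psi_g$ at the eigenvalues of $A$. So the conditions in (i) are necessary by Proposition \ref{free}. If all eigenvalues lie in $S\cup(-S)$, Lemmas \ref{degree} and \ref{att}(iii) give a smooth $g$ with $\psi_g(A)=0$. If one eigenvalue $\lambda$ lies there, apply this to a real $2\times2$ matrix with eigenvalues $\lambda,\bar\lambda$. We obtain $\psi_g(\lambda)=0$, so $\psi_g(A)$ is singular.

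For (ii), note that $\psi_g(A)y_0=0$ if and only if $\psi_g(A)$ vanishes on the indicated span. Now apply (i) to the restriction of $A$.

If $\Theta\le\pi/2$, then $S$ lies in the right half-plane. Part (iii) follows in the same way from the statements about nonnegative gains and positive attainability in the results just used.
\ep

For global controllability we impose the following conditions:
\begin{itemize}
\item[(a1)] $\rank[\,y_0\,|\,B\,|\,Ay_0\,|\,AB\,|\cdots|\,A^{d-1}y_0\,|\,A^{d-1}B\,]=d$;
\item[(a2)] every $\lambda\in\C$ with $\rank[\,\lambda\I-A\,|\,B\,]<d$ satisfies $0<|\arg\lambda|<\min\{\Theta(\al),\pi/2\}$.
\end{itemize}
When $B=0$, condition (a2) concerns all eigenvalues of $A$.

\bt\label{main}
Let $\al\in(0,1)$, $T>0$, $A\in\R^{d\times d}$, $B\in\R^{d\times N}$ and $y_0\in\R^d$. Conditions (a1) and (a2) hold if and only if for every $y_T\in\R^d$ there are $g\in C([0,T];(0,\infty))$ and $u\in C([0,T];\R^N)$ such that the solution of \eqref{sys} satisfies $y(T)=y_T$. In that case $g$ can be chosen smooth.
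\et

\pr
\emph{The case $B=0$.} The reachable states are $\psi_g(A)y_0\in\R[A]y_0$, so (a1) is necessary. Under (a1), the map $Y\mapsto Yy_0$ is a bijection from $\R[A]$ to $\R^d$. It remains to show that (a2) is equivalent to
\begin{equation}\label{all}
\{\psi_g(A):\ g\in C([0,1];(0,\infty))\}=\R[A].
\end{equation}

Assume \eqref{all}. Since $2\I$ is attained, Lemma \ref{basic}(ii) shows that all eigenvalues have positive real part. Since $0$ is attained, Proposition \ref{free} shows that they are not real, and that they lie in $S$ if $\Theta\le\pi/2$. This is (a2).

Conversely, assume (a2). Take the positively attainable map $X$ of Lemma \ref{degree}, and let $Y\in\R[A]$. We have $e^{-LA}Y\to0$ as $L\to\infty$. For large $L$, therefore,
$$
|\deg(e^{LA}X,\Omega,Y)|=|\deg(X,\Omega,e^{-LA}Y)|=|\deg(X,\Omega,0)|\ne0 .
$$
By Lemma \ref{att}, the map $e^{LA}X$ is positively attainable, and $Y=\psi_g(A)$ for a smooth $g>0$.

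\emph{The general case.} Let $V$ be the range of $[B|AB|\cdots|A^{d-1}B]$, and fix a continuous $g>0$. We claim that the states reached from $0$ by continuous controls $u$ fill $V$. The argument is that of \cite[Th.~3.4]{JKM}, and we repeat it because $A$ need not be symmetric.

These states form a subspace of $V$. Let $q$ be orthogonal to it, and let $z=O((1-t)^{\al-1})$ be the solution, given by the Neumann series, of
$$
z(t)=\frac{(1-t)^{\al-1}}{\G(\al)}\,q+{}_t{\rm I}_1^\al(gA^{\rm T}z)(t).
$$
Fubini's theorem gives $\langle y(1),q\rangle=\int_0^1\langle u,B^{\rm T}z\rangle\,dt$, so $B^{\rm T}z=0$. The last term in the equation for $z$ is $O((1-t)^{2\al-1})$. Letting $t\to1$, we find $B^{\rm T}q=0$. Since ${}_t{\rm I}_1^\al$ is injective and $g>0$, it follows that $(AB)^{\rm T}z=0$. Repeating the argument with $AB,A^2B,\dots$ gives $q\perp V$, which proves the claim.

Thus the states reached from $y_0$ with the gain $g$ form the set $\psi_g(A)y_0+V$. The problem reduces to the case $B=0$ for the map induced by $A$ on $\R^d/V$. Condition (a1) says that the class of $y_0$ is cyclic for this map. Its eigenvalues are those $\lambda$ for which $A$ has a left eigenvector annihilating $B$, that is, those with $\rank[\lambda\I-A\,|\,B]<d$.
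\ep

\bex
Let $B=0$, $y_0\ne0$, and let $A$ be the rotation of $\R^2$ by an angle $\theta\in(0,\pi)$. Positive gains reach every state exactly when $\theta<\min\{\Theta,\pi/2\}$. For $\theta=\pi/4$, Lemma \ref{angle}(i) shows that this holds for all $\al\in[\frac12,1)$ and fails for $\al\le0.3$. Controllability also fails for $\al=1$. If $\al\pi/2<\theta<\min\{\Theta,\pi/2\}$, every state is reachable, although the system is asymptotically stable for each constant positive gain \cite{Mat}.
\et

The last result applies to the dispersive systems from which we started.

\bprop
Let $\al\in(0,1)$ and $T>0$.
\begin{itemize}
\item[(i)] Let $A$ be invertible and $B=0$. The set of states reached from $y_0$ by smooth positive gains has nonempty interior if and only if (a1) holds.
\item[(ii)] Let $A$ be symmetric positive definite, $s>0$ and $\beta\in(0,1)$. There is a smooth $g>0$ such that every solution of $\CD y=-g(t)Ay$ satisfies $y(T)=\exp(-sA^\beta)\,y(0)$.
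\end{itemize}
\et

\pr
By Corollary \ref{cone}(i), Lemma \ref{att}(i) and \eqref{exp}, the map $M\mapsto e^M$ is positively attainable near each point of $K^\circ(A)$. It is a local diffeomorphism, since $\R[A]$ is commutative. By Lemma \ref{att}(iii), every element of the nonempty open set $\exp K^\circ(A)$ equals $\psi_g(A)$ for some smooth $g>0$. As all reachable states lie in $\R[A]y_0$, this proves (i).

For (ii) it suffices to show that $-sA^\beta\in K^\circ(-A)$. Diagonalizing $A$, we get
$$
\int_0^\infty c(-aA)\,a^{-1-\beta}\,da=-C_\beta A^\beta,\qquad C_\beta=\int_0^\infty E_{\al,2}(-a)\,a^{-\beta}\,da\in(0,\infty),
$$
by \eqref{c} and \eqref{casym}. A nonzero linear functional on $\R[A]$ that is nonnegative on $K(-A)$ cannot vanish on all $c(-aA)$. Hence it is strictly positive on this integral, which therefore lies in $K^\circ(-A)$.
\ep

\brem
Let $f>0$ be continuous, with $f(y)y$ locally Lipschitz. The nonlinear system $\CD y=v(t)f(y)Ay+Bu$, with a continuous control $v>0$, has the same trajectories as \eqref{sys} with positive gains, through $g=v\,f(y)$. So the criterion of Theorem \ref{main} holds for it as well.

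We impose no bound on the size of the gain. Two cases are not decided here: global controllability by gains that change sign, and, when $\Theta>\pi/2$, the zeros in the open left half-plane that positive gains can produce.
\et

%%%%%
\section*{Appendix}
%%%%%

We prove Lemma \ref{unimodal}. Let $w=\sigma+i\tau$ and $Z=w+\frac{1+\al}2=\xi+i\tau$, so that $|\xi|<\frac{1-\al}2$. Define
$$
P(Z)=\sum_{n\ge0}\Big(\frac1{Z+n+\frac{1-\al}2}-\frac1{Z+n+\frac{1+\al}2}\Big),\qquad
\Pi(Z)=\frac{2\pi\sin\pi\al}{\cos2\pi Z+\cos\pi\al}.
$$
Then $m'(w)/m(w)=P(Z-1)$. The partial fraction expansion of the tangent gives
$$
P(Z)+P(-Z)=\pi\tan\pi\big(Z+\tfrac\al2\big)-\pi\tan\pi\big(Z-\tfrac\al2\big)=\Pi(Z).
$$
Since $\Pi$ has period $1$, we obtain, with $b=1-\xi>\frac12$,
$$
\partial_\tau h=\re\frac{m'}m=u(\tau)-v(\tau),\qquad u(\tau)=\re\Pi(\xi+i\tau),\quad v(\tau)=\re P(b+i\tau).
$$

The function $P$ is bounded and holomorphic in $\re Z\ge0$, and $\re P(is)=\frac12\Pi(is)>0$ for real $s$. By Poisson's formula,
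$$
v(\tau)=\frac1{2\pi}\int_\R\frac{b}{b^2+(\tau-s)^2}\,\Pi(is)\,ds>0 .
$$
The logarithm of the kernel has first $\tau$-derivative at most $1/b<2$ in modulus, and second $\tau$-derivative at least $-2/b^2>-8$. The first bound gives $|v'|\le2v$. The second shows that $e^{4\tau^2}v(\tau)$ is convex. Being even, this function is nondecreasing for $\tau>0$. Thus
\begin{equation}\label{vest}
-v'/v\le\min\{2,8\tau\},\qquad\tau>0 .
\end{equation}

Put $\beta=2\pi|\xi|\in[0,\pi-\pi\al)$ and $C=\cosh2\pi\tau$. We have
$$
|\cos2\pi Z+\cos\pi\al|^2=\big(C+\cos(\pi\al+\beta)\big)\big(C+\cos(\pi\al-\beta)\big)
$$
and
$$
\re(\cos2\pi Z+\cos\pi\al)=\big(C+\cos(\pi\al+\beta)\big)\cos\beta+\sin\beta\,\sin(\pi\al+\beta).
$$
Therefore
$$
u=\frac{2\pi\sin\pi\al}{C+\cos(\pi\al-\beta)}\Big(\cos\beta+\frac{\sin\beta\,\sin(\pi\al+\beta)}{C+\cos(\pi\al+\beta)}\Big).
$$
The bracket is nonincreasing for $\tau>0$. Wherever $\tau>0$ and $u>0$, it follows that
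\begin{equation}\label{uest}
-\frac{u'}u\ge\frac{2\pi\sinh2\pi\tau}{C+1}=2\pi\tanh\pi\tau>\min\{2,8\tau\}.
\end{equation}
The last inequality holds because $\tanh$ is increasing and concave on $[0,\infty)$, and $2\pi\tanh\frac\pi4>2$.

By \eqref{vest} and \eqref{uest}, the function $u-v$ has a negative derivative at each of its positive zeros. So it has at most one such zero. At $\tau=0$ it equals
$$
\sum_{n\ge0}\frac{\al}{(\sigma+n)(\sigma+n+\al)}>0 .
$$
For large $\tau$ it is negative, because $u=O(e^{-2\pi\tau})$ while $v\ge v(0)e^{-2\tau}$. Hence $\partial_\tau h$ changes sign exactly once, from positive to negative. \ep

\end{document}
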